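# In-Context Learning with Repeated Examples: A Linear Head Threshold and an Exponential Training Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Huang, Liang and Chi (2024) proved that gradient descent trains one layer of multi-head softmax attention to perform ridge regression over an unknown representation. Each of their prompts shows the same tokens exactly once. We ask what the layer learns when these tokens repeat, with multiplicities that vary between prompts.

Fix the dictionary and let the prompt length be of order $M$. We identify a constant $\Gamma$, positive unless the relevant features are equal or orthogonal, that separates two regimes. Excess loss $\Gamma+\varepsilon$ over ridge regression is reached with $O(1)$ heads in $O(1)$ steps. Any fixed excess loss in $(0,\Gamma)$ costs $\Theta(M)$ heads, output weights of size $e^{\Theta(M)}$, and $e^{\Theta(M)}$ steps. The head bound allows arbitrary real weights, and the other two bounds allow any number of heads. Finally, although the order of the examples carries no information about the task, one positional bit removes the barrier. With it, $O(1)$ heads suffice, and a layer of polynomial width trains in polynomial time.

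## 1 Introduction

In-context learning (ICL) is often studied by training a transformer on regression prompts and identifying the estimator it computes (Garg et al., 2022). Yang et al. (2024) carried this out for a finite dictionary, noisy labels and an unknown feature map. With $N$ examples per prompt and at least $N$ heads, gradient descent (GD) converges linearly, and the trained layer labels unseen tokens by ridge regression.

Only the labels change between their prompts, so the layer can store the ridge coefficients. Suppose that one prompt instead shows a token ten times and another shows it twenty times. The second prompt gives a more reliable average label, and ridge regression responds by changing the coefficients of all correlated tokens. Softmax attention also responds to multiplicities, through its denominators. This suggests a question:

> *Can one attention layer learn to weigh examples according to how often they occur?*

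With enough heads it can do so exactly, at every prompt length. Yet it generally cannot do so in the limit of infinite prompts. A second question is therefore quantitative:

> *What does ridge regression cost at a given prompt length, and what does the layer learn when it cannot afford it?*

### 1.1 Our contributions

- We determine the asymptotically best loss of a layer with few heads or moderate weights. It exceeds the ridge loss by $\Gamma$, a squared distance from the ridge coefficients to the space of gradient fields. We characterize when $\Gamma=0$.
- We show that going below $\Gamma$ requires both linearly many heads and exponentially large weights. One construction matches both bounds.
- We show that GD still converges linearly to ridge regression, but only after a plateau at height $\Gamma$ of exponential duration.
- We show that marking the first few examples with one bit reduces the training time from exponential to polynomial.

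| Prompts | Excess loss | Heads | Total weight | GD steps |
|---|---|---|---|---|
| Fixed (Yang et al., 2024) | $\varepsilon$ | $N$ suffice | $O(1)$ | $O(1)$ |
| Varying multiplicities | $\Gamma+\varepsilon$ | $O(1)$ | $O(1)$ | $O(1)$ |
| Varying multiplicities | $\varepsilon<\Gamma$ | $\Theta(M)$ | $e^{\Theta(M)}$ | $e^{\Theta(M)}$ |
| The same, with one positional bit | $\varepsilon$ | $O(1)$ | $O(M)$ | $M^{O(1)}$ |

*Table 1: Dependence on $M$ for a fixed dictionary and fixed $\varepsilon>0$. Our upper bounds on GD steps use the widths and frozen attention matrices of Theorem 4.*

### 1.2 Related work

**In-context regression.** Akyürek et al. (2022) and Guo et al. (2023) constructed deep transformers for ridge regression. Chen et al. (2024) and He et al. (2025) studied one multi-head layer on Gaussian covariates. Huang et al. (2023) allowed repeated tokens from an orthogonal dictionary, a case in which our barrier vanishes. Boursier and Boyer (2025) transferred training guarantees for a fixed layer from infinite to finite prompts. Our lower bound is uniform over layers whose width and weights grow with the prompt.

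**Lower bounds on heads.** Hsu (2026) and Rajaraman et al. (2026) proved that parity needs linearly many heads. We borrow their step of clearing softmax denominators, and the latter paper's use of partial fractions to construct heads. Their bounds rest on the high degree of parity. Our target is smooth and rational, of degree independent of $M$, so a comparison of degrees does not suffice. To our knowledge, no linear head bound or exponential training lower bound was known for in-context regression in fixed dimension at constant accuracy.

**Potentials and positions.** That mixtures of logit probabilities are gradients of a potential is classical in discrete choice (see Fosgerau et al., 2012). Chang et al. (2024) identified affine independence as the condition for their flexibility on finite menus. Our oscillating potential is a discrete relative of the theorem of Alberti (1991) that any vector field agrees with a gradient outside a small set. Yun et al. (2020) used positional encodings to approximate order-dependent targets, whereas our target is order-invariant.

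**Notation.** We write $D_t=\operatorname{diag}(t)$, $e_j$ for a coordinate vector and $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ may depend on the dictionary, the features and $\tau$, but never on $M$, $H$ or the trainable parameters.

## 2 Problem Setup

**In-context learning with repeated examples.** The dictionary consists of unit vectors $v_1,\dots,v_K\in\mathbb R^d$ with features $z_k=f(v_k)\in\mathbb R^m$. The task $\lambda\in\mathbb R^m$ has independent entries of mean zero and variance one. The first $N$ tokens appear in prompts, and the other $K'=K-N\ge1$ are queries. Put $Z=(z_1,\dots,z_N)$ and $\rho=m\tau$, where $\tau>0$.

To generate a prompt, draw frequencies $x$ uniformly from $\mathcal X=[\frac14,\frac34]^N$, independently of $\lambda$, and run $M$ rounds. In each round, each $v_j$ with $j\le N$ appears independently with probability $x_j$. Its label is
$$\lambda^\top(z_j+\epsilon),\qquad \epsilon\sim\mathcal N(0,M\tau I_m),$$
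with fresh noise at every occurrence. Each round ends with a separator $v_0$ labelled $0$.

The noise is scaled so that $M$ copies of a token average to one example of Yang et al. (2024). Corollary 2 treats unscaled noise. The separator helps the layer by freeing it from the constraint that its label coefficients have a constant sum.

Let $n_j$ count the occurrences of $v_j$, and put $t=n/M$. Thus $t$ lies in the lattice $\mathcal G=\{0,\frac1M,\dots,1\}^N$. Let $Y_j$ be the sum of the labels of $v_j$, divided by $M$.

**Transformer architecture.** On a prompt $(u_i,y_i)_i$, the layer of Yang et al. (2024) predicts
$$\widehat y_k=\sum_{h=1}^H w_{h,k}\,o_{h,k},\qquad o_{h,k}=\frac{\sum_i y_i\exp(u_i^\top Q_hv_k)}{\sum_i\exp(u_i^\top Q_hv_k)}.\tag{1}$$
Its parameters are $\theta=(Q,w)$, and its *total weight* is $W=\sum_{h,k}|w_{h,k}|$.

In the variant *with a positional bit*, each prompt token has one more coordinate. It equals $\log M$ in the first $r$ rounds and $0$ afterwards, and $Q_h\in\mathbb R^{(d+1)\times d}$. This variant is used only where stated.

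**Training via GD.** The loss is
$$\mathcal L(\theta)=\frac1{K'}\sum_{k>N}\mathbb E(\widehat y_k-\lambda^\top z_k)^2.$$
GD starts from $w^{(0)}=0$ and uses learning rates $\eta_Q$ and $\eta_w$.

**The benchmark.** Ridge regression minimizes $M^{-1}\sum_i(y_i-\beta^\top f(u_i))^2+\rho|\beta|^2$ over $\beta$, omitting the separators. It predicts
$$\widehat y_k^\star=Y^\top b_k^\star(t),\qquad b_k^\star(t)=Z^\top(ZD_tZ^\top+\rho I)^{-1}z_k.$$
At $t=\mathbf 1$, this is the predictor learned in Yang et al. (2024). We denote its loss by $\mathcal L^\star$ and the *excess loss* by $\mathcal E(\theta)=\mathcal L(\theta)-\mathcal L^\star$.

## 3 Theoretical Analysis

### 3.1 The best loss of one layer

For $g\in(0,\infty)^N$, let $\phi_g(t)=\log(1+g^\top t)$. For a vector field $b$, define
$$S(t)=D_tZ^\top ZD_t+\rho D_t,\qquad \|b\|_M^2=\mathbb E[b(t)^\top S(t)b(t)],\qquad \|b\|_*^2=\mathbb E[b(x)^\top S(x)b(x)].$$

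**Lemma 1 (Reformulation of the loss).** *Put $(g_{h,k})_j=\exp((v_j-v_0)^\top Q_hv_k)$ and $\Phi_k=\sum_hw_{h,k}\phi_{g_{h,k}}$. Then $\widehat y_k=Y^\top\nabla\Phi_k(t)$, and*
$$\mathcal E(\theta)=\frac1{K'}\sum_{k>N}\mathbb E(\widehat y_k-\widehat y_k^\star)^2=\frac1{K'}\sum_{k>N}\|\nabla\Phi_k-b_k^\star\|_M^2.$$
*The first equality also holds with a positional bit.*

The layer's coefficients thus form a gradient field. This motivates the definition
$$\Gamma_k=\inf_{\Psi}\|\nabla\Psi-b_k^\star\|_*^2,\qquad \Gamma=\frac1{K'}\sum_{k>N}\Gamma_k,$$
where $\Psi$ ranges over smooth functions on $\mathcal X$, or equivalently over polynomials. These numbers do not depend on $M$.

**Proposition 1 (When the gap vanishes).** *We have $\Gamma_k=0$ if and only if, for all $i,j\le N$ with $z_i^\top z_k\ne0$, either $z_i=z_j$ or $z_i^\top z_j=0$.*

*Proofs.* See Appendix A.

In particular, $\Gamma>0$ for generic features when $N\ge2$. One example is $m=1$ with $(z_1,z_2,z_k)=(1,2,3)$.

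The loss evaluates $\nabla\Phi_k$ only on the finite set $\mathcal G$, where a gradient can take arbitrary values. Our main theorem shows that exploiting this freedom is expensive.

**Theorem 1 (Lower bound).** *For any dictionary, every layer satisfying*
$$H\le\frac{M}{4000N}\qquad\text{or}\qquad W\le e^{M/500}\tag{2}$$
*has $\mathcal E(\theta)\ge\Gamma-CM^{-1/2}$.*

*Proof.* See Appendix B.

Our upper bounds need one condition on the embeddings and none on the features.

**Assumption 1.** *The vectors $v_1-v_0,\dots,v_N-v_0$ are linearly independent.*

**Theorem 2 (Matching upper bounds).** *Under Assumption 1, for every $\varepsilon>0$ there is $C_\varepsilon$ such that the following hold for all large $M$.*

*(a) Some layer with $H,W\le C_\varepsilon$ has $\mathcal E\le\Gamma+\varepsilon$.*

*(b) Some layer with $H\le C_\varepsilon M$ and $W\le e^{C_\varepsilon M}$ has $\mathcal E\le\varepsilon$ and $\max_{k>N,\,t\in\mathcal G}|\nabla\Phi_k(t)-b_k^\star(t)|\le\varepsilon$.*

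Consequently, the optimal excess loss tends to $\Gamma$ when $H\to\infty$ with $H\le M/(4000N)$. It tends to $0$ when $M\to\infty$ and $H/M\to\infty$.

**Theorem 3 (One positional bit).** *Under Assumption 1, for every $\varepsilon>0$ there are $r$ and $C_\varepsilon$ such that, for all large $M$, some layer with a positional bit has $H\le C_\varepsilon$, $W\le C_\varepsilon M$ and $\mathcal E\le\varepsilon$.*

*Proofs.* See Appendix C.

### 3.2 Training time convergence

**Choice of learning rates.** Let $\nu=\max_k|z_k|^2+8N\rho$. With a positional bit, let $\nu=\max_k|z_k|^2+M\rho$ instead. We take $\eta_w=1/(2\nu H)$, the reciprocal of a smoothness bound for $\mathcal L$ in $w$.

**Theorem 4 (Training time).**

*(a) For every $H$, every initialization of $Q$ and every $\eta_Q\ge0$,*
$$\mathcal E(\theta^{(T)})\ge\Gamma-CM^{-1/2}\qquad\text{for all }T\le e^{M/500}.$$

*For the remaining parts, suppose that Assumption 1 holds, the $Q_h$ have independent standard Gaussian entries, and $\eta_Q=0$.*

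*(b) If $H\ge N(M+1)^N$, then almost surely there is $\mu\in(0,1)$ with $\mathcal E(\theta^{(T)})\le(1-\mu)^T\mathcal E(\theta^{(0)})$ for all $T$.*

*(c) For all $\varepsilon,\delta>0$ there is $C'$ such that, for large $M$ and any given $H,T$, each of the following holds with probability at least $1-\delta$:*

1. *if $H,T\ge C'$, then $\mathcal E(\theta^{(T)})\le\Gamma+\varepsilon$;*
2. *if $H,T\ge e^{C'M}$, then $\mathcal E(\theta^{(T)})\le\varepsilon$;*
3. *with a positional bit and a suitable $r=r(\varepsilon)$, if $H,T\ge M^{C'}$, then $\mathcal E(\theta^{(T)})\le\varepsilon$.*

*Proof.* See Appendix D.

Part (b) is the analogue of the linear convergence theorem of Yang et al. (2024). When $\Gamma>0$, part (a) forces $\mu\le Ce^{-M/500}$.

### 3.3 Further interpretation

**What is learned on the plateau?** Averaging the outputs of two layers with $W\le e^{M/500}$ gives another such layer. Suppose both have excess loss at most $\Gamma+\varepsilon$. By Theorem 1 and the parallelogram law, their predictions differ by at most $4\varepsilon+CM^{-1/2}$ in mean square. They therefore nearly agree with the layer of Theorem 2(a), which approximates the orthogonal projection of $b_k^\star$ onto gradient fields.

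**Why linearly many heads?** On $\mathcal G$, the potential $a(t)\sin(2\pi Mt_j)/(2\pi M)$ has gradient exactly $a(t)e_j$. A potential that oscillates once between consecutive counts can therefore imitate any field. Such oscillation takes order $M$ heads. With a positional bit, the layer can estimate $x$ from the first $r$ rounds and interpolate on their much coarser lattice.

**Other parameterizations.** Suppose the key, query, value and output matrices are unrestricted. For a fixed query, head $h$ then gives an example $(v_j,y)$ a score $a_{hj}+s_hy$ and a value $c_{hj}+w_hy$. Call any sum of such heads an *unrestricted layer*.

**Corollary 1.** *Suppose Assumption 1 holds and $\Gamma_k>0$. Fix a sufficiently small $\varepsilon>0$. The least number of heads with which an unrestricted layer is within $\varepsilon$ of $\widehat y_k^\star$ on all $M$-round prompts with labels in $[-1,1]$ is $\Theta(M)$.*

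**Unscaled noise.** If the noise does not grow with $M$, the barrier becomes a loss of statistical efficiency.

**Corollary 2.** *Let the noise covariance be $\tau I_m$ and the ridge penalty be $\rho/M$. Suppose $Z$ has rank $m$ and, for some query, $b^{\rm ls}(t)=Z^\top(ZD_tZ^\top)^{-1}z_k$ has a nonsymmetric Jacobian somewhere on $\mathcal X$. Then for large $M$, every layer satisfying (2) has $\mathcal L\ge(1+c)\mathcal L^\star$.*

The scalar example after Proposition 1 satisfies these hypotheses.

*Proofs.* See Appendix E.

## 4 Conclusion

When examples repeat, one attention layer quickly learns the gradient field closest to ridge regression. Improving on it takes linearly many heads and exponentially many steps, unless the symmetry between repeated examples is broken.

Our results concern a fixed dictionary and a layer without a feed-forward block, and we have not optimized the dependence on $N$ or $\varepsilon$. The training lower bound allows the attention matrices to move, while the upper bounds freeze them. We leave open the optimal loss as a function of $H/M$ between the two regimes.

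## A Proof Preparation

### A.1 Proof of Lemma 1

Divide the numerator and denominator in (1) by $M\exp(v_0^\top Q_hv_k)$. With $g=g_{h,k}$, this gives $o_{h,k}=g^\top Y/(1+g^\top t)=Y^\top\nabla\phi_g(t)$.

Now condition on the token sequence. The label noises have variance $M\rho$ and are uncorrelated with each other and with $\lambda$. Hence $\mathbb E[YY^\top]=S(t)$, and a label $y_i$ of $v_j$ satisfies
$$\mathbb E[y_iY]=D_tZ^\top z_j+\rho e_j,\qquad \mathbb E[y_i\lambda^\top z_k]=z_j^\top z_k.$$
The vector $b_k^\star(t)$ is the unique solution of
$$(Z^\top ZD_t+\rho I)\,b=Z^\top z_k.\tag{3}$$
It follows that $\lambda^\top z_k-\widehat y_k^\star$ is orthogonal to every label. With or without a positional bit, $\widehat y_k-\widehat y_k^\star$ is linear in the labels. Pythagoras gives the first equality, and $\mathbb E[YY^\top]=S(t)$ gives the second. ∎

### A.2 Proof of Proposition 1

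Write $b_1,\dots,b_N$ for the components of $b_k^\star$, and put $G=ZD_tZ^\top+\rho I$. Differentiating $G^{-1}$ gives
$$\partial_jb_i-\partial_ib_j=(z_i^\top G^{-1}z_j)(b_i-b_j).\tag{4}$$

Suppose $\Gamma_k=0$. Since $S\succeq\rho I/4$ on $\mathcal X$, the field $b_k^\star$ is an $L^2(\mathcal X)$ limit of gradients. So (4) vanishes as a distribution inside $\mathcal X$, and hence as a rational function. If $z_i^\top z_j\ne0$, its first factor is nonzero at $t=0$, so $b_i\equiv b_j$. Row $i$ of (3) now gives, for every $i$,
$$b_i(t)=\frac{z_i^\top z_k}{\rho+\sum_lt_l\,z_i^\top z_l}.$$
If $z_i^\top z_k\ne0$ and $z_i^\top z_j\ne0$, then $b_i\equiv b_j$ forces $(z_i-z_j)^\top z_l=0$ for all $l\le N$. Thus $z_i=z_j$.

Conversely, assume the stated condition. Let $u$ range over the distinct vectors among $z_1,\dots,z_N$ with $u^\top z_k\ne0$. The gradient of
$$\sum_u\frac{u^\top z_k}{|u|^2}\log\Big(\rho+|u|^2\sum_{i\le N:\,z_i=u}t_i\Big)$$
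solves (3), so $\Gamma_k=0$. ∎

### A.3 Auxiliary lemmas

Define
$$\mathcal B=[\tfrac18,1]^N,\qquad \mathbb D=\{\zeta\in\mathbb C^N:\|\zeta-\mathbf 1\|_\infty\le\tfrac{15}{16}\}.$$
Hoeffding's inequality gives $\mathbb P(t\notin\mathcal B)\le Ne^{-M/32}$. Every coordinate of a point of $\mathbb D$ has real part at least $1/16$, so
$$|1+g^\top\zeta|\ge(1+g^\top\mathbf 1)/16\qquad\text{for }\zeta\in\mathbb D,\ g\in(0,\infty)^N.\tag{5}$$
The next three lemmas are proved in Appendix F.

**Lemma 2 (Binomial sampling).** *Let $p\in[\frac14,\frac34]$, $X\sim\mathrm{Bin}(M,p)$ and $X'\sim\mathrm{Bin}(M-1,p)$. Every real polynomial $B$ of degree at most $M/16$ satisfies*
$$\Big|\mathbb E\int_0^1B(X'+s)\,ds-\mathbb EB(X)\Big|\le7M^{-1/2}\big(\mathbb EB(X)^2\big)^{1/2}.$$

**Lemma 3 (Extrapolation).** *Let $M$ be large and $1\le H\le M/4$. If $F=P/\prod_{h=1}^H(1+g_h^\top t)$, where $\deg P\le H$ and $g_h\in(0,\infty)^N$, then*
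$$\sup_{\mathbb D}|F|\le e^{8NH}(M+1)^{N/2}\big(\mathbb E[F(t)^21_{\mathcal B}(t)]\big)^{1/2}.$$

**Lemma 4 (Density and interpolation).** *Let $\mathcal A=\operatorname{span}\{\phi_g:g\in(0,\infty)^N\}$ and $r>0$. Every polynomial vanishing at $0$ is a $C^2([0,r]^N)$ limit of elements of $\mathcal A$. Moreover, an element of $\mathcal A$ can have any prescribed gradients and symmetric Hessians at finitely many points of $[0,r]^N$.*

## B Proof of Theorem 1

We first show that a gradient field of moderate size on $\mathbb D$ does little better on the lattice than gradients do on the continuum. We then check that either condition in (2) bounds this size. We may assume that $M$ is large. Fix a query $k$ and write $b^\star=b_k^\star$.

**Lemma 5 (From the lattice to the continuum).** *Let $b$ be a vector field holomorphic near $\mathbb D$, real at real points, with symmetric Jacobian. Suppose its components are bounded by $\Lambda$ on $\mathbb D$, and put $R=\|(b-b^\star)1_{\mathcal B}\|_M$. Then*
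$$\sqrt{\Gamma_k}\le R+CM^{-1/2}(1+R)+C\Lambda e^{-M/240}.$$

*Proof.* We use only that $b^\star$ and $S\succeq0$ are bounded on $[0,1]^N$ and smooth on $\mathcal B$, and that $S$ is positive definite on $\mathcal B$.

**Step 1: replace the field by a polynomial.** By Cauchy's estimate on complex lines, the homogeneous term of degree $l$ in $b_j(\mathbf 1+u)$ has modulus at most $\Lambda(16\|u\|_\infty/15)^l$. Let $B$ be the Taylor polynomial of $b$ at $\mathbf 1$ of degree $J=\lfloor M/16\rfloor$. Symmetry of the Jacobian holds degree by degree, so $B=\nabla P$ for a real polynomial $P$. Summing geometric series gives
$$|B_j-b_j|\le15\Lambda(\tfrac{14}{15})^{J+1}\le15\Lambda e^{-M/240}\quad\text{on }\mathcal B,$$
$$|B_j|\le16\Lambda(\tfrac{16}{15})^J\le16\Lambda e^{M/240}\quad\text{on }[0,1]^N.$$
We have $\mathbb P(t\notin\mathcal B)^{1/2}\le\sqrt Ne^{-M/64}$ and $\frac1{64}>\frac2{240}$. Therefore $U=B-b^\star$ satisfies
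$$\|U\|_M\le R+\omega,\qquad \big(\mathbb E|U(t)|^2\big)^{1/2}\le C(R+\omega),\qquad \omega=C(1+\Lambda)e^{-M/240}.\tag{6}$$

**Step 2: average the potential.** Let $\Psi(x)=\mathbb E[P(t)\mid x]$, a polynomial in $x$. In the notation of Lemma 2, every function $q$ satisfies
$$\frac{d}{dp}\mathbb Eq(X)=M\,\mathbb E[q(X'+1)-q(X')].$$
Hence, with $X'\sim\mathrm{Bin}(M-1,x_j)$,
$$\partial_j\Psi(x)=\mathbb E\Big[\int_0^1B_j\Big(t_1,\dots,\frac{X'+s}{M},\dots,t_N\Big)ds\,\Big|\,x\Big].$$
Apply Lemma 2 with the other coordinates fixed, and then average over them. This gives
$$\big|\nabla\Psi(x)-\mathbb E[B(t)\mid x]\big|\le7M^{-1/2}\,\mathbb E\big[|B(t)|^2\mid x\big]^{1/2}.\tag{7}$$

**Step 3: compare the two norms.** For $x\in\mathcal X$ and $t\in[0,1]^N$,
$$|b^\star(t)-b^\star(x)|+\|S(t)^{1/2}-S(x)^{1/2}\|\le C|t-x|.$$
This follows from smoothness if $t\in\mathcal B$, and from $|t-x|\ge1/8$ otherwise. Also $\mathbb E[|t-x|^2\mid x]\le N/(4M)$. Combining these facts with (6) and (7),
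$$\|\nabla\Psi-b^\star\|_*\le\big\|\mathbb E[U(t)\mid x]\big\|_*+CM^{-1/2}(1+R+\omega).$$
Next, write
$$S(x)^{1/2}\,\mathbb E[U\mid x]=\mathbb E[S(t)^{1/2}U\mid x]+\mathbb E[(S(x)^{1/2}-S(t)^{1/2})U\mid x].$$
By Jensen's inequality, the first term has $L^2$ norm at most $\|U\|_M\le R+\omega$. By conditional Cauchy–Schwarz, the second has $L^2$ norm at most $CM^{-1/2}(R+\omega)$. Since $\sqrt{\Gamma_k}\le\|\nabla\Psi-b^\star\|_*$, the lemma follows. ∎

*Proof of Theorem 1.* Apply Lemma 5 to $b=\nabla\Phi_k$, whose components are
$$b_j(t)=\sum_h\frac{w_{h,k}(g_{h,k})_j}{1+g_{h,k}^\top t}.$$
If $W\le e^{M/500}$, then (5) allows $\Lambda=16e^{M/500}$. If $H\le M/(4000N)$, then $\mathbb E[b_j^21_{\mathcal B}]\le C(1+R)^2$, and Lemma 3 allows
$$\Lambda=Ce^{M/500}(M+1)^{N/2}(1+R).$$
In both cases $\sqrt{\Gamma_k}\le R+CM^{-1/2}(1+R)$. So either $R^2\ge\Gamma_k$, or
$$\Gamma_k-R^2\le2\sqrt{\Gamma_k}\,(\sqrt{\Gamma_k}-R)\le CM^{-1/2}.$$
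Since $\|b-b^\star\|_M\ge R$, averaging over $k$ completes the proof. ∎

## C Proofs of Theorems 2 and 3

Under Assumption 1, a head can realize any $g\in(0,\infty)^N$ for a given query. We give each query its own heads and set its weights on all other heads to zero. It therefore suffices to treat one query, with target $b^\star$. Implied constants in this appendix may depend on $\varepsilon$.

### C.1 Proof of Theorem 2(a)

By Lemma 4, some $\Phi\in\mathcal A$ satisfies $\|\nabla\Phi-b^\star\|_*^2\le\Gamma_k+\varepsilon/2$. This $\Phi$ does not depend on $M$. Since $t-x\to0$ in probability, bounded convergence gives $\|\nabla\Phi-b^\star\|_M\to\|\nabla\Phi-b^\star\|_*$. ∎

### C.2 Proof of Theorem 2(b)

**Step 1: reduce to one wave.** The functions $\cos(\xi^\top t+\varphi)$ with $\xi\in(0,\infty)^N$ span a dense subspace of $C([0,1]^N)$. Indeed, a signed measure annihilating them has an entire Fourier transform that vanishes on an open subset of $\mathbb R^N$, so the measure is zero.

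Thus $b^\star$ is uniformly approximated, to any given accuracy, by a linear combination of fields $\cos(\xi^\top t+\varphi)e_j$ that does not depend on $M$. It suffices to realize one such field on $\mathcal G$ with error $O(1/M)$.

**Step 2: shift its frequency.** Put $a=e_j+\xi/(2\pi M)$ and $u=a^\top t$. The vector $a$ has positive entries, and $u\in[0,2]$ for large $M$. Since $Mt_j$ is an integer on $\mathcal G$,
$$\cos(2\pi Mu+\varphi)\,a=\cos(\xi^\top t+\varphi)\,e_j+O(1/M)\qquad\text{on }\mathcal G.\tag{8}$$

**Step 3: realize the shifted wave.** Let
$$J=80M,\qquad s_l=\frac{l}{16J},\qquad q(u)=\prod_{l=1}^J(1+s_lu).$$
On the circle $|u|=16$, the entire function $q(u)\cos(2\pi Mu+\varphi)$ is bounded by $A=2^Je^{32\pi M}$. Let $p(u)=\sum_{i<J}p_iu^i$ be its Taylor polynomial, so that $|p_i|\le A16^{-i}$. Since $q\ge1$ on $[0,2]$, on this interval we have
$$|p(u)/q(u)-\cos(2\pi Mu+\varphi)|\le2A8^{-J}\le2e^{-10M}.$$
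Partial fractions give
$$\frac{p(u)}{q(u)}=\sum_{l=1}^J\frac{\alpha_l}{1+s_lu},\qquad \alpha_l=\frac{s_l^{J-1}p(-1/s_l)}{\prod_{i\ne l}(s_l-s_i)}.$$
The numerator of $\alpha_l$ has modulus at most $\sum_i|p_i|\le2A$. The denominator has modulus $(16J)^{1-J}(l-1)!\,(J-l)!\ge(32e)^{-J}$. Hence $|\alpha_l|\le e^{O(M)}$. Finally,
$$\nabla\sum_{l=1}^J\frac{\alpha_l}{s_l}\phi_{s_la}(t)=\frac{p(u)}{q(u)}\,a.$$
By (8), these $80M$ heads realize the required field, with total weight $e^{O(M)}$. Lemma 1 converts uniform accuracy into the bound on $\mathcal E$. We record that all the heads satisfy $|\log g_j|=O(\log M)$. ∎

### C.3 Proof of Theorem 3

Let $n'$ and $Y'$ be the counts and label sums in the first $r$ rounds. Let $t''$ and $Y''$ be the counts and label sums in the later rounds, divided by $M$. Then $Y=Y''+Y'/M$.

A head is now described by token factors $\tilde g\in(0,\infty)^N$ and a factor $M^\sigma$ on the early positions, where $\sigma\in\mathbb R$ is free. Given $g$ and $s>0$, choose $M^{-\sigma}=s/M$ and $\tilde g=(r+s(1-r/M))g$. The head then outputs
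$$\frac{\tilde g^\top(Y'+sY'')}{r+s(1-r/M)+\tilde g^\top(n'+st'')}=(Y'+sY'')^\top\nabla\phi_g(n'+st'').$$

By Lemma 4, choose $P\in\mathcal A$, independent of $M$, such that
$$\nabla P(n')=b^\star(n'/r),\qquad \nabla^2P(n')=0\qquad\text{for all }n'\in\{0,\dots,r\}^N.$$
Taylor's theorem gives $\nabla P(n'+st'')=b^\star(n'/r)+O_r(s^2)$ for $s\le1$. A fixed number of heads with fixed output weights computes
$$F_s=(Y'+sY'')^\top\nabla P(n'+st'').$$
Take $\widehat y=M(F_{2/M}-F_{1/M})$. This uses $O_r(1)$ heads and total weight $O_r(M)$. The leading terms in $Y'$ cancel, leaving
$$\widehat y-\widehat y^\star=Y^\top\big(b^\star(n'/r)-b^\star(t)\big)+O_r\Big(\frac{|Y'|+|Y''|}{M}\Big).$$
The field $b^\star$ is Lipschitz on $[0,1]^N$, the matrix $S$ is bounded, and $\mathbb E|n'/r-t|^2\le N/r$. Also $\mathbb E|Y'|^2=O_r(M)$ and $\mathbb E|Y''|^2=O(1)$. Hence
$$\mathbb E(\widehat y-\widehat y^\star)^2\le C/r+O_r(1/M).$$
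Choose $r\ge2C/\varepsilon$ and apply Lemma 1. We record that $\log\tilde g_j$ and $\sigma$ stay bounded as $M\to\infty$. ∎

## D Proof of Theorem 4

**Step 1: bound one head.** Let $\alpha_i$ be a head's attention probabilities at the non-separator positions. Given the token sequence, its output has second moment
$$\Big|\sum_i\alpha_if(u_i)\Big|^2+M\rho\sum_i\alpha_i^2\le\max_k|z_k|^2+M\rho\sum_i\alpha_i^2.\tag{9}$$
We always have $\sum_i\alpha_i^2\le1$. Without a positional bit, copies of a token receive equal attention, so $\sum_i\alpha_i^2\le\sum_j2/(n_j+1)$. The last sum has mean at most $8N/M$, because $\mathbb E[1/(n_j+1)\mid x]\le1/((M+1)x_j)$.

Thus $\mathbb Eo_{h,k}^2\le\nu$ in both variants, for every $Q$. In particular, $\mathcal L$ is a convex quadratic in $w$ whose Hessian is at most $2\nu H\,I$.

**Step 2: prove (a).** Put $o=(o_{h,k})_h$ and $w_k=(w_{h,k})_h$. The update is
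$$w_k\leftarrow\Big(I-\frac{2\eta_w}{K'}\mathbb E[oo^\top]\Big)w_k+\frac{2\eta_w}{K'}\mathbb E[o\,\lambda^\top z_k].$$
Whatever the current $Q$, the matrix has norm at most $1$ and the last vector has norm at most $1/(K'\sqrt H)$. After $T$ steps we therefore have $\|w_k\|_1\le T/K'$, so $W\le T$. Theorem 1 now applies.

**Step 3: prove (b).** We adapt the rank argument of Yang et al. (2024, Proposition 1). By Lemma 4, the restrictions $\nabla\phi_g|_{\mathcal G}$ span the space of all fields on $\mathcal G$, which has dimension $N(M+1)^N$. A nonzero linear functional on this space, evaluated at $\nabla\phi_g|_{\mathcal G}$, is therefore a nonzero rational function of $g$.

Each $g_{h,k}$ has a density. So each new head almost surely enlarges the span until it is the whole space. Then $\min_w\mathcal E=0$. GD on a convex quadratic, with step size at most the inverse smoothness, converges linearly to the minimum value.

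**Step 4: prove (c).** Take a reference layer from Appendix C, built with $\varepsilon/3$ in place of $\varepsilon$. Let it have $H_0$ heads and total weight $W_0$.

If all scores of a head change by at most $\gamma\le1$, then each $\alpha_i$ changes by at most $C\gamma\alpha_i$. The calculation in (9) shows that its output changes by at most $C\gamma\sqrt\nu$ in $L^2$. Call a random head a *copy* of a reference head if, for the relevant query, their scores agree within
$$\gamma=\frac{c_\varepsilon}{1+W_0\sqrt\nu},$$
up to a common additive constant.

Let $p$ be the least probability, over the reference heads, that a random head is a copy. If $H\ge8p^{-1}\log(H_0/\delta)$, Chernoff's bound gives each reference head at least $pH/2$ copies, with probability at least $1-\delta$. Spread each reference weight evenly over its copies, and let $\bar w$ be the sum of the resulting weight vectors. For small $c_\varepsilon$, the loss at $\bar w$ exceeds the reference loss by at most $\varepsilon/3$. Moreover, $|\bar w|^2\le2W_0^2/(pH)$.

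Convexity and smoothness give
$$\mathcal E(w^{(s+1)})-\mathcal E(\bar w)\le\frac{|w^{(s)}-\bar w|^2-|w^{(s+1)}-\bar w|^2}{2\eta_w}.$$
The loss decreases at every step, so summing yields
$$\mathcal E(w^{(T)})\le\mathcal E(\bar w)+\frac{2\nu W_0^2}{pT}.$$

It remains to bound $p$. By Assumption 1, the vector $\log g$, or $(\log\tilde g,\sigma)$ with a positional bit, is a nondegenerate Gaussian whose law does not depend on $M$.

1. For Theorem 2(a), the reference layer is fixed. So $W_0$, $\nu$ and $1/p$ are $O(1)$.
2. For Theorem 2(b), $W_0=e^{O(M)}$ and $p\ge c\gamma^Ne^{-O(\log^2M)}\ge e^{-O(M)}$.
3. For Theorem 3, $W_0$ and $\nu$ are $O(M)$, and $p\ge c_\varepsilon'(\gamma/\log M)^{N+1}\ge M^{-O(1)}$.

These estimates give the three claims. ∎

## E Proofs of the Corollaries

### E.1 Proof of Corollary 1

The upper bound follows from Theorem 2(b), since $|Y_j|\le1$.

For the lower bound, suppose $H\le M/(4000N)$ and $\varepsilon\le1$. Consider prompts in which all copies of $v_j$ have the same label $y_j\in[-1,1]$. Put $\gamma_{hj}=\exp(a_{hj}-a_{h0}+s_hy_j)$ and $\ell_h=1+\sum_jt_j\gamma_{hj}$. The output is $F=\sum_hF_h$, where
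$$F_h(t,y)=\frac{c_{h0}+\sum_jt_j\gamma_{hj}(c_{hj}+w_hy_j)}{\ell_h}.$$
Direct differentiation gives $\partial_{y_j}F_h=t_j\,\partial_{t_j}(s_hF_h+w_h\log\ell_h)$.

Fix a smooth probability density $\chi$ with compact support in $(-1,1)^N$, and set
$$b_j(t)=-\frac1{t_j}\int F(t,y)\,\partial_j\chi(y)\,dy.$$
This field is holomorphic near $\mathbb D$, and integration by parts shows that it is a gradient. The same operation sends the ridge output $y^\top D_tb_k^\star(t)$ to $b_k^\star$. Hence $|b-b_k^\star|\le C\varepsilon$ on $\mathcal G\cap\mathcal B$.

For each $y$, the function $F(\cdot,y)$ is bounded by $C$ on $\mathcal G$. Lemma 3 therefore bounds $b$ on $\mathbb D$ by $Ce^{M/500}(M+1)^{N/2}$. Lemma 5 gives $\sqrt{\Gamma_k}\le C\varepsilon+CM^{-1/2}$, which is false for small $\varepsilon$ and large $M$. ∎

### E.2 Proof of Corollary 2

Lemma 1 holds with $\rho/M$ in place of $\rho$. For any query, the conditional ridge loss is
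$$\frac\rho M\,z_k^\top\Big(ZD_tZ^\top+\frac\rho MI\Big)^{-1}z_k.$$
This is $O(1/M)$ on $\mathcal B$ and at most $|z_k|^2$ elsewhere, so $\mathcal L^\star=O(1/M)$.

For the query in the hypothesis, the ridge field is $b^{\rm ls}+O(1/M)$ on $\mathcal B$, and $S\succeq(\rho/M)D_t$. Apply the argument of Appendix B with the pair $(D_t,\,b^{\rm ls}1_{\mathcal B})$ in place of $(S,b^\star)$. The corresponding gap is positive, because a smooth $L^2$ limit of gradients has a symmetric Jacobian. Hence $\mathcal E\ge c/M$ for large $M$. ∎

## F Proofs of Key Lemmas

### F.1 Proof of Lemma 2

Let $J=\lfloor M/16\rfloor$, $\sigma^2=p(1-p)\ge3/16$ and $\Delta B(n)=B(n+1)-B(n)$. Put $\beta_l=\mathbb E\Delta^lB(X_l)$, where $X_l\sim\mathrm{Bin}(M-l,p)$.

View $B(X)$ as a function of $M$ independent Bernoulli variables $\xi_i$. In the orthonormal basis $\prod_{i\in I}(\xi_i-p)/\sigma$, its coefficient at a set $I$ of size $l$ is $\sigma^l\beta_l$ (O'Donnell, 2014, Section 8.4). Parseval's identity gives
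$$\mathbb EB(X)^2=\sum_{l=0}^J\binom Ml\sigma^{2l}\beta_l^2.\tag{10}$$

Define
$$\kappa(\zeta)=\Big(\int_0^1\frac{ds}{1+(s-p)\zeta}\Big)^{-1}=\sum_{l\ge0}c_l\zeta^l.$$
For $|\zeta|\le1$, the integrand has real part at least $1/2$. So $\kappa$ is holomorphic and bounded by $2$ on the unit disc. Thus $c_0=1$ and $|c_l|\le2$. We claim that
$$\mathbb E\int_0^1B(X'+s)\,ds=\sum_{l=0}^Jc_l\beta_l.\tag{11}$$

To prove this, substitute $B(n)=e^{un}$ for small $u$, and put $\psi=1+p(e^u-1)$ and $\zeta=(e^u-1)/\psi$. Then $\beta_l=\psi^M\zeta^l$, and the left side of (11) equals $\psi^M\zeta/u$. Moreover,
$$\frac1{\kappa(\zeta)}=\frac1\zeta\log\frac{1+(1-p)\zeta}{1-p\zeta}=\frac u\zeta.$$
The two sides of (11) therefore agree up to $O(u^{J+1})$. Comparing Taylor coefficients in $u$ proves (11) for every monomial of degree at most $J$, and hence for $B$.

By (10), (11) and Cauchy–Schwarz, the square of the error in the lemma is at most
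$$4\,\mathbb EB(X)^2\sum_{l=1}^J\Big[\binom Ml\sigma^{2l}\Big]^{-1}.$$
Since $\binom Ml\ge(M/l)^l$ and $l/(M\sigma^2)\le1/3$, the sum is at most $(M\sigma^2)^{-1}\sum_{l\ge1}l\,3^{1-l}\le12/M$. The lemma follows from $\sqrt{48}<7$. ∎

### F.2 Proof of Lemma 3

Choose $H+1$ equally spaced lattice points, starting at $\lceil3M/8\rceil/M$, with spacing
$$\delta=\frac{\lfloor M/(4H)\rfloor}{M}\ge\frac1{8H}.$$
For large $M$ they lie in $[\frac13,\frac23]$. For each such point $a/M$,
$$\mathbb P(n_j=a)=\frac2{M+1}\,\mathbb P\big(\mathrm{Beta}(a+1,M-a+1)\in[\tfrac14,\tfrac34]\big)\ge\frac1{M+1},$$
by Chebyshev's inequality. The counts are independent. Hence at each point of the product grid,
$$|F|\le(M+1)^{N/2}\big(\mathbb E[F^21_{\mathcal B}]\big)^{1/2}.$$

Every point of the disc $|\zeta-1|\le15/16$ is within distance $2$ of every node. The moduli of the Lagrange basis polynomials there sum to at most
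$$\sum_{l=0}^H\frac{2^H}{\delta^H\,l!\,(H-l)!}=\frac{4^H}{\delta^HH!}\le(32e)^H.$$
Interpolating in each coordinate bounds $\sup_{\mathbb D}|P|$ by $(32e)^{NH}$ times the maximum of $|P|$ on the grid.

The denominator of $F$ is at most $\prod_h(1+g_h^\top\mathbf 1)$ on the grid. By (5), its modulus on $\mathbb D$ is at least $16^{-H}$ times this product. The lemma follows from $16(32e)^N\le e^{8N}$. ∎

### F.3 Proof of Lemma 4

For $\xi\in(0,\infty)^N$ and small $s>0$, the series
$$\phi_{s\xi}(t)=\sum_{l\ge1}\frac{(-1)^{l-1}s^l}{l}(\xi^\top t)^l$$
converges in $C^2([0,r]^N)$. Subtract its first $l-1$ terms, divide by $s^l$ and let $s\to0$. By induction on $l$, each $(\xi^\top t)^l$ lies in the closure of $\mathcal A$. As $\xi$ ranges over an open set, these powers span the homogeneous polynomials of degree $l$. This proves the first claim.

Consider the continuous linear map that sends a function to its gradients and Hessians at the given points. By Hermite interpolation it is onto when restricted to polynomials, which we may take to vanish at $0$. The image of $\mathcal A$ is therefore a dense subspace of a finite-dimensional space, and so is the whole space. ∎
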